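\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Short proofs of non-convexity and robustness\\ of the R\'enyi entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Buryak and Mishura proved that on arbitrarily large finite alphabets the R\'enyi entropy, as a function of its order $\alpha$, can have a negative second derivative at $\alpha=0$. We derive this from an explicit example and the inequality $16<e^3$. A second short argument shows that such distributions exist on $N$ points exactly when $N\ge3$. For a fixed finite distribution disturbed in a fixed direction, we obtain their eleven rates of convergence from one formula. We also give short proofs of their limit theorems for almost uniform and binomial distributions.

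\medskip
\noindent\textbf{Keywords:} R\'enyi entropy, Convexity, Robustness.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60E05, 94A17.

\section{Introduction}

Let $p=(p_1,\dots,p_N)$ be a probability vector. Its R\'enyi entropy \cite{Renyi} of order $\alpha>0$ is
\[
\cH_\alpha(p)=\frac1{1-\alpha}\log\sum_k p_k^\alpha,\quad \alpha\ne1,
\qquad
\cH_1(p)=-\sum_k p_k\log p_k .
\]
Logarithms are natural, and these sums run over the positive probabilities. The same formulas apply on countable alphabets. For finite $N$ the first expression is smooth near $\alpha=0$, so its second derivative in $\alpha$, denoted $\cH''_\alpha(p)$, is defined at the origin too.

The entropy is non-increasing in $\alpha$, but it need not be convex. The corrigendum to \cite{Zycz} states, without proof and with credit to C.~Schaffner, that convexity fails for the vector $(43,3,\dots,3)/100$ of length $20$. Buryak and Mishura studied the second derivative in detail. Their theorem on convexity \cite[Theorem 2.5]{BM} says that the inequality
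\begin{equation}\label{eq:main}
\cH''_0(p)<0
\end{equation}
has solutions $p$ of arbitrarily large length. They use Lagrange multipliers to select two-valued vectors satisfying a transcendental equation. They obtain the strict sign from the Lindemann--Weierstrass theorem, and the existence of such vectors from an implicit function and an intermediate value argument. We know of no other proof in the literature. Theorem~\ref{th:main} replaces all these steps by a second-order expansion of one elementary function.

The other five theorems of \cite{BM} concern robustness, and we prove them as well. Theorems 3.1--3.3 there give the rate at which $\cH_\alpha(p+\eps c)$ tends to $\cH_\alpha(p)$, through eleven separate limit calculations. One calculation turns out to be enough. Theorem 3.4 there treats almost uniform distributions, and Theorem 3.5 treats the Poisson limit of binomial distributions. For the Shannon case of the latter see also \cite{Har} and \cite[Proposition 5.6]{BMR}. No lemma of \cite{BM} is assumed below. Its side results on extrema and bounds of $\cH''_0$ and on a convex superposition are not needed and are not reproved.

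Our tools are classical. Splitting all atoms into equal parts shifts the entropy by a constant, which is a case of its additivity \cite{Renyi}. The sums used in Section~\ref{sec:rob} are, up to sign and an additive constant, the Havrda--Charv\'at--Tsallis entropies \cite{HC,Tsallis}. The view of $e^{-\cH_\alpha}$ as a power mean is also standard \cite{Hill}.

Section~\ref{sec:conv} deals with convexity and Section~\ref{sec:rob} with robustness. The Appendix matches our asymptotic formula with the cases listed in \cite{BM}.

\section{Non-convexity of the R\'enyi entropy}\label{sec:conv}

\subsection{A negative 2nd derivative at the origin}

We take the vector $(\frac23,\frac16,\frac16)$ and split each atom into $m$ equal parts.

\begin{theorem}\label{th:main}
Let $m\ge1$ be an integer and $N=3m$. Let $p$ have $m$ coordinates equal to $\frac2N$ and $2m$ coordinates equal to $\frac1{2N}$. Then $\cH''_0(p)<0$.
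\end{theorem}

\begin{proof}
By definition,
\[
\cH_\alpha(p)=\log N+\frac{\log M(\alpha)}{1-\alpha},
\qquad M(\alpha)=\frac{2^\alpha+2\cdot2^{-\alpha}}3 .
\]
Put $\ell=\log2$. Then $M(\alpha)=1-\frac\ell3\alpha+\frac{\ell^2}2\alpha^2+O(\alpha^3)$, so
$\log M(\alpha)=-\frac\ell3\alpha+\frac{4\ell^2}9\alpha^2+O(\alpha^3)$.
Multiplying by $1+\alpha+\alpha^2+\cdots$ and taking twice the coefficient of $\alpha^2$, we get
\[
\cH''_0(p)=2\left(\frac{4\ell^2}9-\frac\ell3\right)=\frac{2\ell}9\,\log\frac{16}{e^3}<0 .\qedhere
\]
\end{proof}

Since $m$ is arbitrary, this proves \cite[Theorem 2.5]{BM} in full.

\subsection{The sign of the 2nd derivative on an interval}

A little more work determines all the possible lengths. Here we borrow the observation from \cite[Lemma 2.1]{BM} that $-\cH_\alpha(p)$ is a slope of the function $\log\sum_kp_k^\alpha$, and we write that slope as an integral.

\begin{theorem}\label{th:all}
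Let $N\ge2$, $r>1$, $\alpha\ge0$ and $p=(r,1,\dots,1)/(r+N-1)$.
\begin{itemize}
\item[$(i)$] If $r^{\max(1,\alpha)}<N-1$, then $\cH''_\alpha(p)<0$.
\item[$(ii)$] If $N=2$, then $\cH''_\alpha(p)>0$.
\end{itemize}
Consequently, some probability vector of length $N$ satisfies \eqref{eq:main} if and only if $N\ge3$.
\end{theorem}

\begin{proof}
Let $f(u)=\log\sum_kp_k^u$. Since $f(1)=0$ and $f'(1)=-\cH_1(p)$,
\[
\cH_\alpha(p)=-\int_0^1f'(1-s+s\alpha)\,ds,
\qquad
\cH''_\alpha(p)=-\int_0^1s^2f'''(1-s+s\alpha)\,ds .
\]
Put $q(u)=r^u/(r^u+N-1)$. Then $f'=q\log r-\log(r+N-1)$ and $q'=q(1-q)\log r$. Hence
\[
f'''=(\log r)^3\,q(1-q)(1-2q),
\]
so $f'''(u)$ has the sign of $N-1-r^u$. For $0<s<1$ the point $u=1-s+s\alpha$ lies in $(0,\max(1,\alpha)]$. This gives $(i)$ and $(ii)$.

For $N\ge3$, apply $(i)$ with $r=3/2$ and $\alpha=0$. For $N\le2$, every probability vector either has constant entropy or, after reordering, falls under $(ii)$.
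\end{proof}

\begin{remark}
For any $N\ge3$ and $T\ge1$, the choice $1<r<(N-1)^{1/T}$ makes the entropy strictly concave on $[0,T]$. The example in \cite{Zycz} has $r=43/3<19=N-1$, so its entropy is strictly concave on $[0,1]$.
\end{remark}

\section{Robustness of the R\'enyi entropy}\label{sec:rob}

Fix $\alpha>0$. Put $\varphi(0)=0$ and, for $x>0$,
\[
\varphi(x)=\frac{x^\alpha}{\alpha-1}\quad\text{if }\alpha\ne1,
\qquad
\varphi(x)=x\log x\quad\text{if }\alpha=1 .
\]
In both cases $\varphi$ is continuous on $[0,\infty)$, and $\varphi''(x)=\alpha x^{\alpha-2}$ for $x>0$. This lets us treat all orders together.

\subsection{Rate of convergence for a fixed initial distribution}

Let $p$ be a probability vector with $p_k=0$ for $k\le N_1$ and $p_k>0$ for $N_1<k\le N$, where $0\le N_1<N$. Fix a non-zero vector $c\in\mathbb R^N$ with $\sum_kc_k=0$ and $c_k\ge0$ for $k\le N_1$. Then $p+\eps c$ is a probability vector for small $\eps>0$. Denote
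\begin{align*}
S&=\sum_{k>N_1}p_k^\alpha, &
A&=\sum_{k>N_1}c_k\varphi'(p_k),\\
B&=\frac\alpha2\sum_{k>N_1}c_k^2p_k^{\alpha-2}, &
C&=\sum_{k\le N_1}c_k^\alpha .
\end{align*}

\begin{theorem}\label{th:rate}
For fixed $\alpha$, $p$ and $c$ as above,
\begin{equation}\label{eq:rate}
\cH_\alpha(p)-\cH_\alpha(p+\eps c)\sim\frac{A\eps+B\eps^2+C\varphi(\eps)}{S},
\qquad\eps\to0+ .
\end{equation}
\end{theorem}

\begin{proof}
Denote the numerator by $R$. We have $B>0$, since otherwise $c$ would be a non-zero, non-negative vector with zero sum. The functions $\eps$, $\eps^2$ and $\varphi(\eps)$ have different orders at zero, except when $\alpha=2$. In that case the last two terms of $R$ add up to $(B+C)\eps^2$, with $C\ge0$. Thus the terms of $R$ cannot cancel:
\begin{equation}\label{eq:nocancel}
\eps^2+C|\varphi(\eps)|=O(|R|).
\end{equation}

Consider $\Delta=\sum_k\bigl(\varphi(p_k+\eps c_k)-\varphi(p_k)\bigr)$. By Taylor's formula, the indices $k>N_1$ contribute $A\eps+B\eps^2+o(\eps^2)$. The indices $k\le N_1$ contribute $C\varphi(\eps)(1+o(1))$, because $\varphi(0)=0$ and $\varphi(t\eps)\sim t^\alpha\varphi(\eps)$ for each $t>0$. By \eqref{eq:nocancel}, $\Delta\sim R$.

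If $\alpha=1$, the left side of \eqref{eq:rate} equals $\Delta$, and $S=1$. Otherwise it equals
\[
\frac1{\alpha-1}\log\left(1+\frac{(\alpha-1)\Delta}S\right),
\]
which is equivalent to $\Delta/S$ since $\Delta\to0$.
\end{proof}

Keeping the leading term in \eqref{eq:rate} gives every case of \cite[Theorems 3.1--3.3]{BM}, as listed in the Appendix.

\subsection{Almost uniform distributions on a growing alphabet}

\begin{theorem}\label{th:uni}
Let $p$ be a probability vector with $|Np_k-1|\le\delta<1$ for $1\le k\le N$. Then for every $\alpha>0$
\[
\log(1-\delta)\le\log N-\cH_\alpha(p)\le\log(1+\delta).
\]
\end{theorem}

\begin{proof}
The number $Ne^{-\cH_\alpha(p)}$ equals
\[
\Bigl(\sum_kp_k(Np_k)^{\alpha-1}\Bigr)^{1/(\alpha-1)}\quad\text{if }\alpha\ne1,
\qquad
\prod_k(Np_k)^{p_k}\quad\text{if }\alpha=1 .
\]
This is a weighted power mean of the numbers $Np_k$, so it lies in $[1-\delta,1+\delta]$.
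\end{proof}

The uniform distribution has entropy $\log N$. If $p_k=\frac1N+c_{kN}\eps(N)$ with $|c_{kN}|\le1$, $\sum_kc_{kN}=0$ and $\eps(N)=o(1/N)$, we may take $\delta=N|\eps(N)|\to0$. Hence $\log N-\cH_\alpha(p)\to0$ as $N\to\infty$. This is \cite[Theorem 3.4]{BM}, and the convergence is uniform in $\alpha>0$.

\subsection{The Poisson limit of binomial distributions}

For $\alpha\ne1$ the argument below is essentially the one in \cite{BM}. The simplification is that it covers $\alpha=1$ at the same time, with no expansion of the logarithms of binomial coefficients.

\begin{theorem}\label{th:poi}
Let $\theta_n\in[0,1]$ and $n\theta_n\to\lambda\in(0,\infty)$. Then for every $\alpha>0$
\[
\lim_{n\to\infty}\cH_\alpha\bigl(\mathrm{Bin}(n,\theta_n)\bigr)=\cH_\alpha\bigl(\mathrm{Poi}(\lambda)\bigr).
\]
\end{theorem}

\begin{proof}
Let $b_n(k)$ be the binomial probabilities, with $b_n(k)=0$ for $k>n$, and let $L=\sup_nn\theta_n$. For each $k\ge0$,
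\[
b_n(k)\to\pi(k):=e^{-\lambda}\frac{\lambda^k}{k!},
\qquad
b_n(k)\le\binom nk\theta_n^k\le\frac{L^k}{k!}.
\]
There is a constant $K$ with $|\varphi(x)|\le Kx^{\alpha/2}$ on $[0,1]$, and $\sum_k(L^k/k!)^{\alpha/2}<\infty$ by the ratio test. Dominated convergence gives
\[
\sum_k\varphi(b_n(k))\to\sum_k\varphi(\pi(k)).
\]
For $\alpha=1$ this is the claim. For $\alpha\ne1$ it says that $\sum_kb_n(k)^\alpha\to\sum_k\pi(k)^\alpha\in(0,\infty)$, and we take logarithms.
\end{proof}

The choice $\theta_n=\lambda/n$ for $n\ge\lambda$ gives \cite[Theorem 3.5]{BM}.

\section{Appendix}

We read off the cases of \cite{BM} from \eqref{eq:rate}. The condition $C>0$ means that $c_k\ne0$ for some $k\le N_1$. For $\alpha\ne1$,
\[
A=\frac\alpha{\alpha-1}\sum_{k>N_1}c_kp_k^{\alpha-1}.
\]
For $\alpha=1$ and $C=0$ we have $\sum_{k>N_1}c_k=0$, so $A=\sum_{k>N_1}c_k\log p_k$. For $\alpha=2$ we have $B+C=\sum_{k=1}^Nc_k^2$. Comparing the orders of $\eps$, $\eps^2$ and $\varphi(\eps)$ now gives the following table.

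\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Order & Conditions & Leading term & Theorem in \cite{BM}\\
\hline
$\alpha\le1$ & $C>0$ & $C\varphi(\eps)/S$ & 3.1$(i)$, 3.2$(i)$\\
$\alpha\le1$ & $C=0$, $A\ne0$ & $A\eps/S$ & 3.1$(ii)$, 3.2$(ii)$\\
$\alpha\le1$ & $A=C=0$ & $B\eps^2/S$ & 3.1$(iii)$, 3.2$(iii)$\\
$\alpha>1$ & $A\ne0$ & $A\eps/S$ & 3.3$(i)$\\
$1<\alpha<2$ & $A=0$, $C>0$ & $C\varphi(\eps)/S$ & 3.3$(ii)$\\
$1<\alpha<2$ & $A=C=0$ & $B\eps^2/S$ & 3.3$(iii)$\\
$\alpha=2$ & $A=0$ & $(B+C)\eps^2/S$ & 3.3$(iv)$\\
$\alpha>2$ & $A=0$ & $B\eps^2/S$ & 3.3$(v)$\\
\hline
\end{tabular}
\end{center}

\end{document}
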